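# Small Dual Representations for Lipschitz Positively Homogeneous Functions on ℝⁿ

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Lipschitz positively homogeneous function $p$ is known to be the pointwise minimum of a family of continuous sublinear functions indexed by the unit sphere. On $\mathbb R^n$, $n\ge2$, we determine how small and how regular such a family can be. It can always be chosen with zero $(n-1)$-dimensional Hausdorff measure. It can also be chosen of class $C^r$ in $r(n-1)+1$ parameters. If $p$ is moreover difference sublinear or semialgebraic, there are a family of dimension at most $(n-1)/2$ and a Lipschitz family with $\lfloor n/2\rfloor$ parameters. None of these numbers can be lowered in the respective class. For a generic $p$ of class $C^2$ off the origin, the least dimension is half the largest number of negative eigenvalues of the Hessian. We give an application to necessary optimality conditions.

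**Key words:** MSL functions; Exhausters; Hausdorff dimension; Generalized Gordan's theorem

## 1. Introduction and reduced dual characterization

Castellani proved in [3] that every positively homogeneous function vanishing at the origin is a pointwise minimum of lower semicontinuous sublinear functions (an MSL function). He also proved that for a Lipschitz function these can be taken continuous, that is, support functions of compact convex sets. Difference sublinear functions had been treated earlier by Glover et al. [6]. The index set in [3] is the unit sphere, and an example given there shows that its cardinality cannot be reduced in general.

Our purpose is to sharpen the representation by compact sets in $\mathbb R^n$, measuring a family by its dimension and by the number of parameters on which it depends. Theorem 1 strengthens the conclusion of [3, Theorem 2] for every Lipschitz positively homogeneous function on $\mathbb R^n$. Theorem 2 shows that half the dimension of the sphere suffices for difference sublinear functions and for Lipschitz semialgebraic ones. For instance, the constructions of [3, 6] represent $-|x|$ on $\mathbb R^3$ by a two-dimensional sphere of linear functions, whereas a single Lipschitz curve of sublinear functions is enough. Theorem 3 gives the least dimension for each generic $C^2$ function.

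We fix some notation. Let $n\ge2$ and $d:=n-1$. The Euclidean norm is $|\cdot|$, the unit sphere of $\mathbb R^n$ is $\mathbb S$, and $Q^m:=[0,1]^m$. A *facet* is a facet of the cube $[-1,1]^n$. The Banach space of continuous positively homogeneous functions on $\mathbb R^n$, with norm $\|h\|:=\max_{\mathbb S}|h|$, is denoted by $\mathbb H$.

From now on sublinear functions are real-valued. Such a function $q$ is $\|q\|$-Lipschitz and is the support function $\sigma(\cdot,\partial q(0))$ of its subdifferential. Moreover, $\|q-q'\|$ is the Hausdorff distance between $\partial q(0)$ and $\partial q'(0)$. The sublinear majorants of a function $p$ form a closed convex set $M(p)\subset\mathbb H$. Dimension means Hausdorff dimension, and $C$ denotes constants which may change from line to line.

For $D>0$, let $\Delta_D$ be the set of binary sequences with the distance $\rho(t,t'):=2^{-j/D}$, where $j$ is the length of the longest common initial segment. This compact space is covered by $2^j$ sets of diameter $2^{-j/D}$, so its dimension is at most $D$. Reading the digits in blocks of $d$ as successive choices of dyadic subcubes gives a surjection $\xi:\Delta_D\to Q^d$ with
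$$|\xi(t)-\xi(t')|\le 2\sqrt d\,2^{-j/d}=2\sqrt d\,\rho(t,t')^{D/d}.\tag{1}$$

DEFINITION 1. *A family $\{q_t:t\in T\}$ of sublinear functions is an exact family for $p$ if*
$$p(x)=\min_{t\in T}q_t(x),\quad\text{for all }x\in\mathbb R^n.$$
*Its dimension and Hausdorff measures are those of the corresponding subset of $\mathbb H$. It is called Lipschitz, or of class $C^r$, if the map $t\mapsto q_t\in\mathbb H$ is so.*

Our main tool turns a bound on the nonconvexity of $p$ into a Lipschitz family over an arbitrary metric space.

LEMMA 1. *Let $p\in\mathbb H$ be Lipschitz and let $(T,\rho)$ be a metric space. Let $Z_t$, $t\in T$, be nonempty subsets of a hyperplane $\{\langle e,\cdot\rangle=1\}$, where $e\in\mathbb S$. Suppose that, for some $L\ge0$,*
$$p\Big(\sum_i\lambda_iz_i\Big)-\sum_i\lambda_ip(z_i)\le L\sum_i\lambda_i\rho(t,t_i)\tag{2}$$
*for all $t,t_i\in T$ and all finite convex combinations of points $z_i\in Z_{t_i}$. Then there is a Lipschitz map $t\mapsto q_t$ from $T$ into $M(p)$ such that $q_t=p$ on $Z_t$.*

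*Proof.* Let $k>0$ be a Lipschitz constant of $p$, and define
$$q_t(x):=\inf\Big\{\sum_i\lambda_i\big(p(z_i)+L\rho(t,t_i)\big)+2k\Big|x-\sum_i\lambda_iz_i\Big|\Big\}.$$
The infimum is over all finite, possibly empty, systems of $\lambda_i\ge0$, $t_i\in T$ and $z_i\in Z_{t_i}$. By homogeneity, (2) holds for all such systems. With $y:=\sum\lambda_iz_i$, the expression in braces is therefore at least
$$p(y)+2k|x-y|\ge p(x)+k|x-y|.\tag{3}$$
The empty system gives the value $2k|x|$, so $p\le q_t\le2k|\cdot|$. Scaling and concatenating systems shows that $q_t$ is sublinear. Systems with one term show that $q_t=p$ on $Z_t$.

Only systems with value at most $2k|x|$ matter in the infimum. For these, (3) gives $|x-y|\le3|x|$, and hence $\sum\lambda_i=\langle e,y\rangle\le4|x|$. Using the same systems for another index $t'$, we get
$$q_{t'}(x)\le q_t(x)+4L\rho(t,t')|x|.$$
By symmetry, $\|q_t-q_{t'}\|\le4L\rho(t,t')$. □

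The next lemma is a version of the classical constructions of Whitney [15] and Kaufman [9]. We prove it because the values must stay in a prescribed convex set.

LEMMA 2. *Let $K$ be a closed convex subset of a Banach space, and let $r,m$ be positive integers.*

*(i) If $F:\Delta_D\to K$ is Lipschitz and $m>rD$, there is a $C^r$ map $\Phi:\mathbb R^m\to K$ with $\Phi(Q^m)\supseteq F(\Delta_D)$.*

*(ii) Given finitely many Lipschitz (respectively $C^r$) maps $F_i:\mathbb R^m\to K$, there is a map $\Phi$ of the same kind with $\Phi(Q^m)\supseteq\bigcup F_i(Q^m)$. Given countably many $C^r$ maps, there is a $C^r$ map $\Phi$ into $K$ with $\Phi(\mathbb R^m)\supseteq\bigcup F_i(Q^m)$.*

*Proof.* (i) Choose $\lambda$ with $2^{-m/(rD)}<\lambda<1/2$. To each word $w$ in the alphabet $\{0,1\}^m$ we attach a closed cube $P_w$ of side $\lambda^{|w|}$, starting from $P_\emptyset:=Q^m$. Divide $P_w$ into $2^m$ equal cubes, labelled by the letters $a$, and let $P_{wa}$ be concentric with the cube labelled $a$. Let $\varphi_{wa}$ be a smooth function with values in $[0,1]$, equal to $1$ on $P_{wa}$ and supported in the interior of the cube labelled $a$. We take all these functions to be translates and dilates of a single one.

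Put $F_w:=F(w00\ldots)$ and
$$\Phi(t):=F_\emptyset+\sum_{w}\sum_a\varphi_{wa}(t)(F_{wa}-F_w).\tag{4}$$
The terms with $|w|=j$ have disjoint supports, so their sum has $C^r$ norm at most $C(2^{-m/D}\lambda^{-r})^j$. These bounds are summable, and $\Phi$ is of class $C^r$.

Each element of $\Delta_D$ determines a nested sequence of cubes. At their common point, (4) telescopes to the value of $F$ at that element. For any other $t\in Q^m$ there is a longest word $w$ with $t\in P_w$, and $\Phi(t)$ lies on a segment $[F_w,F_{wa}]$. Outside $Q^m$ we have $\Phi=F_\emptyset$. Thus all values of $\Phi$ belong to $K$.

(ii) Fix $F_*\in K$ and a smooth $\chi:\mathbb R^m\to[0,1]$, equal to $1$ on $Q^m$ and supported in $(-1,2)^m$. With $e_1$ the first coordinate vector, take
$$\Phi(t):=F_*+\sum_i\chi(t-4ie_1)\big(F_i(t-4ie_1)-F_*\big).$$
In the finite case, rescale the variable. □

Part (ii) also applies to Lipschitz maps defined only on $Q^m$, after composition with the projection onto $Q^m$.

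THEOREM 1. *Let $p:\mathbb R^n\to\mathbb R$ be positively homogeneous and Lipschitz with constant $k>0$. Then*

*(i) for every integer $r\ge1$, $p$ has an exact family of class $C^r$, indexed by $Q^{r(n-1)+1}$, whose members are $k$-Lipschitz;*

*(ii) $p$ has an exact family of zero $(n-1)$-dimensional Hausdorff measure.*

*Proof.* For $z\in\mathbb S$ put $\theta(z):=\arccos(p(z)/k)$. Let $g$ be the restriction of $p$ to a great circle, parametrized by arc length. The gradient of $p$ in the plane of the circle has squared norm $g^2+(g')^2\le k^2$ almost everywhere. Hence $\arccos(g/k')$ is $1$-Lipschitz for every $k'>k$. Letting $k'\downarrow k$ gives $|\theta(z)-\theta(z')|\le\angle(z,z')$, where $\angle$ denotes the angle.

Let $q^z$ be the support function of the cap $\{a:|a|=k,\ \angle(a,z)\ge\theta(z)\}$. This is the majorant used in [3, Theorem 2]. For $x\in\mathbb S$,
$$q^z(x)=k\cos\big(\max\{\theta(z)-\angle(z,x),0\}\big).$$
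It follows that
$$q^z\ge p,\qquad q^z(z)=p(z),\qquad \|q^z\|\le k,\qquad\|q^z-q^{z'}\|\le2k\angle(z,z').\tag{5}$$
By (1) and spherical coordinates, $\mathbb S$ is a Lipschitz image of $\Delta_d$. Lemma 2(i), with $K:=\{q\in M(p):\|q\|\le k\}$, now proves (i).

For (ii), by homogeneity it suffices to find for each facet a null subset of $M(p)$ whose members touch $p$ at all points of that facet. Let $\psi$ be an affine map of $Q^d$ onto the facet, and put $f:=p\circ\psi$. By the theorems of Rademacher and Egorov, $Q^d$ is the union of a null set $N$ and countably many nonempty sets $E$ of points of differentiability, each satisfying
$$R(\tau):=\sup\big\{|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|:x\in E,\ y\in Q^d,\ |y-x|\le\tau\big\}=o(\tau)$$
as $\tau\downarrow0$. For $x\in N$ we use $q^z$ with $z=\psi(x)/|\psi(x)|$. By (5), these functions form a null set.

Now fix one of the sets $E$, and define
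$$\omega(\tau):=\tau+\sup_{0<\tau'\le\tau}\frac{R(\tau')}{\tau'},\qquad \phi(\tau):=\int_0^{2\tau}\omega .$$
The function $\phi$ is convex and strictly increasing, $R\le\phi$, and $\phi(\tau)=o(\tau)$. On the set $T:=\xi^{-1}(E)$ of binary sequences consider the ultrametric
$$\rho'(t,t'):=\phi(2\sqrt d\,2^{-j/d}),$$
where $j$ is again the length of the longest common initial segment. Since $2^j\phi(2\sqrt d\,2^{-j/d})^d\to0$, the space $(T,\rho')$ has zero $d$-dimensional measure.

Let $x=\xi(t)$ and $x_i=\xi(t_i)$ with $t,t_i\in T$, and let $\bar x=\sum\lambda_ix_i$ be a convex combination. Expanding $f$ at $x$ and using the convexity of $\phi$, we obtain
$$f(\bar x)-\sum\lambda_if(x_i)\le\phi(|\bar x-x|)+\sum\lambda_i\phi(|x_i-x|)\le2\sum\lambda_i\rho'(t,t_i).$$
Thus Lemma 1 applies with $Z_t:=\{\psi(\xi(t))\}$. It gives a Lipschitz image of $T$ in $M(p)$, hence a null set, whose members touch $p$ at all points of $\psi(E)$. The union of these countably many null sets is the required family. □

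REMARK 1. Theorem 1 extends to every $p$ which has an exact family at all. In this generality, the cube in (i) is replaced by $\mathbb R^{r(n-1)+1}$ and the bound on the Lipschitz constants is dropped. Indeed, for large integers $k$ the function $p_k:=\inf\{q\in M(p):\|q\|\le k\}$ is positively homogeneous and $k$-Lipschitz, and $p=\min_kp_k$. We apply Theorem 1 to each $p_k$, and then use Lemma 2(ii) for (i) and a countable union for (ii).

REMARK 2. On any normed space, a $k$-Lipschitz positively homogeneous $p$ has an exact family of continuous sublinear functions which is indexed by a Hilbert space and is of class $C^\infty$ for the supremum norm on the unit sphere $\mathbb S$. The argument is in the spirit of Bates [2]. Put
$$q^z(x):=\inf_{\lambda\ge0}\{\lambda p(z)+2k\|x-\lambda z\|\},\quad z\in\mathbb S.$$
As in Lemma 1, this is a continuous sublinear majorant touching $p$ at $z$, and only $\lambda\le4\|x\|$ matters. Hence $z\mapsto q^z$ is Lipschitz.

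Let $\Gamma$ be an infinite set with cardinality at least the density of $\mathbb S$. For words $w$ in the alphabet $\Gamma$, take closed balls $P_w\subset\ell_2(\Gamma)$ with radii $8^{-|w|}$ and centres $c_\emptyset=0$, $c_{wa}=c_w+8^{-|w|}e_a/2$. The doubles of the balls $P_{wa}$ lie in $P_w$ and are uniformly separated. Let $\varphi_{wa}$ be rescaled copies of a smooth radial function with values in $[0,1]$, equal to $1$ on $P_{wa}$ and supported in its double. Choose $z_w\in\mathbb S$ so that the points $z_{wa}$, $a\in\Gamma$, form a dense subset of $\{z\in\mathbb S:\|z-z_w\|<3\cdot2^{-|w|^2}\}$, and put $F_w:=q^{z_w}$ in (4). The $r$th derivative of level $j$ is $O(8^{jr}2^{-j^2})$, so $\Phi$ is of class $C^\infty$. As in Lemma 2, its range consists of sublinear majorants of $p$ and contains every $q^z$.

We next show that the number of parameters in Theorem 1(i) is optimal. Fix a smooth compactly supported function $\zeta$ on $\mathbb R^d$ which equals $1$ on $Q^d$. Given a Lipschitz function $g:\mathbb R\to\mathbb R$, put
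$$f(y):=\sum_{i=1}^dg(y_i),\qquad p_g(y,\tau):=\begin{cases}\tau\,(\zeta f)(y/\tau),&\tau>0,\\0,&\tau\le0.\end{cases}\tag{6}$$
Then $p_g$ is Lipschitz and positively homogeneous, and $p_g(y,1)=f(y)$ on $Q^d$.

EXAMPLE 1. We construct $g$ such that, for every $r\ge1$ and $m\le rd$, the function $p_g$ has no exact family of class $C^r$ indexed by $Q^m$ or $\mathbb R^m$.

Enumerate the rationals as $a_1,a_2,\ldots$, and choose
$$0<\delta_j\le4^{-j}\min\big(\{1\}\cup\{|a_j-a_i|:i<j\}\big),\qquad J_j:=(a_j-\delta_j,a_j+\delta_j).$$
Put $u(\tau):=\operatorname{sign}(\tau-a_j)$ if $j$ is the largest index with $\tau\in J_j$, and $u(\tau):=0$ if there is no largest such index. Let $g(\tau):=\int_0^\tau u$.

If $j>i$ and $J_j$ meets $(a_i-h,a_i+h)$, then $|a_j-a_i|\le2h$ and $\delta_j\le2\cdot4^{-j}h$. The least such $j$ tends to infinity as $h\downarrow0$. Therefore $\bigcup_{j>i}J_j$ has density zero at $a_i$, and $g$ has left derivative $-1$ and right derivative $1$ at every rational point.

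Write $\hat q(y):=q(y,1)$. Suppose that $q\in M(p_g)$ and $\hat q(y)=f(y)$ at a rational point $y\in Q^d$. Comparing directional derivatives and using convexity, we get
$$\hat q(y')-\hat q(y)\ge|y'-y|,\quad\text{for all }y'\in Q^d.\tag{7}$$

Assume that $\{q_t\}$ is an exact family of class $C^r$ with $m\le rd$ parameters. For each closed unit lattice cube $Q$ in the index set, the set of $y\in Q^d$ such that $\hat q_t(y)=f(y)$ for some $t\in Q$ is closed. By Baire's theorem, for some $Q$ this set contains a $d$-dimensional cube $U$.

Divide $Q$ into $N^m$ equal cubes and let $P$ be one of them. On $P$ the map $t\mapsto q_t$ differs from a Taylor polynomial of degree $r$ by $o(N^{-r})$, uniformly in $P$. Let $t_i$ be the $(r+1)^m$ nodes of the uniform grid in $P$, and let $\ell_i$ be the associated tensor Lagrange polynomials. They satisfy $|\ell_i|\le\Lambda$ on $P$, where $\Lambda$ depends only on $r$ and $m$. Interpolation reproduces the Taylor polynomial, so
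$$\Big|\hat q_t-\sum_i\ell_i(t)\hat q_{t_i}\Big|\le\varepsilon_N\quad\text{on }Q^d,\ \text{for all }t\in P,$$
with $\varepsilon_N=o(N^{-r})$ independent of $P$. Define
$$G:=\Lambda\sum_i\hat q_{t_i},\qquad G_t:=\sum_i(\Lambda-\ell_i(t))\hat q_{t_i}.$$
For $t\in P$ the function $G_t$ is convex and $A$-Lipschitz on $\mathbb R^d$, with $A$ independent of $N$, $P$ and $t$. Moreover, $|G-G_t-\hat q_t|\le\varepsilon_N$ on $Q^d$.

Let $y\in U$ be a rational point with $\hat q_t(y)=f(y)$ for some $t\in P$, and choose $b_y\in\partial G_t(y)$. By (7),
$$G(y')-G(y)\ge|y'-y|+\langle b_y,y'-y\rangle-2\varepsilon_N,\quad\text{for all }y'\in Q^d.$$
Adding these inequalities for two such points $y,y'$ shows that
$$|b_y-b_{y'}|\le1\quad\Longrightarrow\quad|y-y'|\le4\varepsilon_N.$$
Since $|b_y|\le A$, the rational points associated with $P$ lie in a bounded number of closed sets of diameter at most $4\varepsilon_N$. By density, $U$ is covered by $CN^m$ such sets. Its volume is then at most $CN^m\varepsilon_N^d=o(N^{m-rd})$, which tends to zero. This is a contradiction.

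We now turn to classes for which the dimension itself drops. *Definable* means definable in an o-minimal expansion of the real field; semialgebraic functions are examples. We use two known facts.

**(P)** *A bounded definable set of dimension $d$ is the union of the images of finitely many $C^2$ maps on $(0,1)^d$ whose derivatives up to order two are bounded.* This is the Yomdin–Gromov parametrization, in the form of Pila and Wilkie [11, Theorem 2.3].

**(H)** *For every $j\ge1$ there is a map of $Q^j$ onto $Q^{j+1}$ which is Hölder with exponent $j/(j+1)$.* For $j=1$ this is Peano's curve. For $j\ge2$ see Badger and Palmer [1] and Shchepin [14]. The case $j\ge2$ is needed only for Theorem 2(ii) in case (c), when $\beta<1$ and $d/s$ is an integer.

THEOREM 2. *Let $p\in\mathbb H$ satisfy one of the following assumptions:*

*(a) $p$ is a difference of two sublinear functions, and $s:=2$;*

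*(b) $p$ is Lipschitz and definable, and $s:=2$;*

*(c) $p$ is differentiable off the origin, $\nabla p$ is $\beta$-Hölder on $\mathbb S$ with $0<\beta\le1$, and $s:=1+\beta$.*

*Then $p$ has*

*(i) a compact exact family of dimension at most $(n-1)/s$;*

*(ii) a Lipschitz exact family indexed by $Q^m$, with $m=\lceil(n-1)/s\rceil$;*

*(iii) for every integer $r\ge1$, an exact family of class $C^r$ indexed by $Q^m$, with $m=\lfloor r(n-1)/s\rfloor+1$.*

*In cases (a) and (b), the number of parameters in (ii) is $\lfloor n/2\rfloor$.*

*Proof.* In all three cases $p$ is Lipschitz. We claim that each facet is covered by the images of finitely many maps $z$, from $Q^d$ into the hyperplane of the facet, such that
$$p\Big(\sum\lambda_iz(u_i)\Big)-\sum\lambda_ip(z(u_i))\le C\sum\lambda_i|u_i-u|^s\tag{8}$$
for all $u,u_i\in Q^d$ and all convex weights $\lambda_i$.

In case (a), write $p=g-h$ with $g,h$ sublinear. Let $\psi:\mathbb R^d\to\mathbb R^n$ be an affine map taking $Q^d$ onto the facet. The function $c:=h\circ\psi$ is convex and Lipschitz. By Minty's theorem [10], each $u\in\mathbb R^d$ has a unique decomposition
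$$u=x(u)+b(u),\qquad b(u)\in\partial c(x(u)),$$
and both $x(\cdot)$ and $b(\cdot)$ are $1$-Lipschitz. The subgradients of $c$ are bounded, so $x(V)\supseteq Q^d$ for some cube $V$.

Put $z(u):=\psi(x(u))$. Write $x,b$ for the values at $u$, and $x_i,b_i$ for those at $u_i$. Since $g$ is convex, the left side of (8) is at most
$$\begin{aligned}\sum\lambda_ic(x_i)-c\Big(\sum\lambda_ix_i\Big)&\le\sum\lambda_i\big(c(x_i)-c(x)-\langle b,x_i-x\rangle\big)\\&\le\sum\lambda_i\langle b_i-b,x_i-x\rangle\le\sum\lambda_i|u_i-u|^2.\end{aligned}$$
Rescaling $V$ to $Q^d$ proves the claim in this case.

In cases (b) and (c), the graph of $p$ over the facet is covered by the images of finitely many maps $\Psi=(z,p\circ z)$ on $Q^d$ with $(s-1)$-Hölder derivative. In case (c) we take $z$ affine. In case (b) we apply (P) to the graph and extend the maps by continuity to the closed cube. Let $\bar u:=\sum\lambda_iu_i$. Taylor expansion at $u$ and the convexity of $|\cdot|^s$ give
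$$\Big|\Psi(\bar u)-\sum\lambda_i\Psi(u_i)\Big|\le C|\bar u-u|^s+C\sum\lambda_i|u_i-u|^s\le2C\sum\lambda_i|u_i-u|^s.$$
If $k$ is a Lipschitz constant of $p$, the left side of (8) is at most
$$k\Big|z(\bar u)-\sum\lambda_iz(u_i)\Big|+p(z(\bar u))-\sum\lambda_ip(z(u_i)),$$
and the claim follows.

Now let $(T,\rho)$ be any metric space with a surjection $\gamma:T\to Q^d$ such that
$$|\gamma(t)-\gamma(t')|^s\le C\rho(t,t').\tag{9}$$
For each of the maps $z$, (8) and (9) imply (2) with $Z_t:=\{z(\gamma(t))\}$. Lemma 1 therefore gives finitely many Lipschitz maps $T\to M(p)$ whose images together form an exact family.

By (1) we may take $T=\Delta_{d/s}$ and $\gamma=\xi$. This proves (i), and (iii) follows from Lemma 2. If $d/s$ is not an integer, (ii) follows from (iii) with $r=1$.

If $m=d/s$ is an integer, take $T=Q^m$. For $s=2$, a product of $m$ Peano curves satisfies (9). For $s<2$, the composition of the maps in (H) for $j=m,\ldots,d-1$ has exponent $m/d=1/s$, and so satisfies (9). Lemma 2(ii) joins the resulting maps into one Lipschitz family. □

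Lower bounds for the dimension come from the following observation.

LEMMA 3. *Let $p\in\mathbb H$, let $E\subset\mathbb R^n$ be bounded, and let $c,s>0$. Suppose that for all $x,y\in E$ there is $\lambda\in[0,1]$ with*
$$p(\lambda x+(1-\lambda)y)-\lambda p(x)-(1-\lambda)p(y)\ge c|x-y|^s.\tag{10}$$
*Then every exact family for $p$ has dimension at least $(\dim E)/s$.*

*Proof.* For each $x\in E$ choose a member $q_x$ of the family with $q_x(x)=p(x)$. Since $q_x$ is a convex majorant of $p$, the left side of (10) is at most
$$(1-\lambda)\big(q_x(y)-q_y(y)\big)\le|y|\,\|q_x-q_y\|.$$
Hence $q_x\mapsto x$ is a well-defined $(1/s)$-Hölder map of a part of the family onto $E$. □

EXAMPLE 2. We show that the dimensions in Theorems 1(ii) and 2(i) cannot be lowered in any of the classes considered. A Lipschitz family with $m$ parameters has dimension at most $m$, so the number of parameters in Theorem 2(ii) is optimal as well.

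The function $p(x)=-|x|$ belongs to both classes (a) and (b). For $x,y\in\mathbb S$ we have $1-|x+y|/2\ge|x-y|^2/8$. By Lemma 3, every exact family for $p$ has dimension at least $d/2$.

For the remaining classes let $1\le s\le2$. Choose positive numbers $\kappa_j<1/2$ tending to $1/2$. Let $E_j$ be the Cantor set obtained from $[2^{-j},2^{1-j}]$ by repeatedly keeping the two end intervals of relative length $\kappa_j$. Then $\dim E_j^d=d\log2/\log(1/\kappa_j)\to d$.

Fix a smooth $\chi\ge0$, supported in $(0,1)$, with $\chi(1/2)=1$. On each gap $(a,b)$ of each $E_j$ put
$$g(\tau):=(b-a)^s\chi\Big(\frac{\tau-a}{b-a}\Big),$$
and let $g=0$ elsewhere. Then $g$ is Lipschitz, and for $s>1$ its derivative is $(s-1)$-Hölder. Thus the function $p_g$ of (6) is Lipschitz, and for $s>1$ it satisfies (c).

Two distinct points $y,y'\in E_j^d$ differ in some coordinate by at least $|y-y'|/\sqrt d$. Between these two coordinates lies a gap of length at least $(1-2\kappa_j)|y-y'|/\sqrt d$. Since $g\ge0$, the function $f$ of (6) is at least the $s$th power of this length somewhere on $[y,y']$, while it vanishes at both ends. Hence (10) holds on $E_j^d\times\{1\}$. Letting $j\to\infty$, we see that every exact family for $p_g$ has dimension at least $d/s$.

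We finish this section with a result on individual functions. Let $p\in\mathbb H$ be of class $C^2$ off the origin, and consider the restriction of $\nabla^2p(z)$ to $z^\perp$. Denote by $\nu(p)$ the maximum over $z\in\mathbb S$ of the number of its negative eigenvalues, and by $\nu_0(p)$ the corresponding maximum for nonpositive eigenvalues.

THEOREM 3. *Let $p\in\mathbb H$ be of class $C^2$ off the origin. Then*

*(i) every exact family for $p$ has dimension at least $\nu(p)/2$;*

*(ii) $p$ has a compact exact family of dimension at most $\nu_0(p)/2$, and a Lipschitz exact family indexed by $Q^{\lceil\nu_0(p)/2\rceil}$;*

*(iii) for all $p$ in an open dense subset of $C^2(\mathbb S)$, the least dimension of an exact family is $\nu(p)/2$, and the least $m$ for which there is a Lipschitz exact family indexed by $Q^m$ is $\lceil\nu(p)/2\rceil$.*

*Proof.* Take $z\in\mathbb S$ at which the maximum $\nu(p)$ is attained, and let $W\subset z^\perp$ be spanned by the eigenvectors with negative eigenvalues. The function $p$ is strongly concave on a small ball $E$ of $z+W$ centred at $z$. Lemma 3, with $s=2$, gives (i).

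If $\nu_0(p)=0$, then $p$ is sublinear and (ii) holds with the family $\{p\}$. Otherwise fix any $z\in\mathbb S$. Split $z^\perp=V\oplus W$ orthogonally, with $\dim W=\nu_0(p)$ and $\nabla^2p(z)$ positive definite on $V$. For large $A$ the function
$$(v,w)\mapsto p(z+v+w)+A|w|^2$$
has positive definite Hessian at the origin. It is therefore convex on a product $P'\times P''$ of cubes centred at the origins of $V$ and $W$.

Consider a convex combination of points $z_i=z+v_i+w_i$ with $(v_i,w_i)\in P'\times P''$. For every $w\in P''$,
$$p\Big(\sum\lambda_iz_i\Big)-\sum\lambda_ip(z_i)\le A\Big(\sum\lambda_i|w_i|^2-\Big|\sum\lambda_iw_i\Big|^2\Big)\le A\sum\lambda_i|w_i-w|^2.$$
Both $T=\Delta_{\nu_0(p)/2}$ and $T=Q^{\lceil\nu_0(p)/2\rceil}$ admit a $(1/2)$-Hölder map $\gamma$ onto $P''$. For the first we use dyadic coding. For the second we use a product of Peano curves, followed if necessary by a projection. Thus Lemma 1 applies with $Z_t:=z+P'+\gamma(t)$. The cone over $z+P'+P''$ is a neighbourhood of $z$, so finitely many such cones cover $\mathbb S$. Taking the union of the families for the first choice of $T$, and using Lemma 2(ii) for the second, proves (ii).

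Finally, let $\mu_j(p)$ be the minimum over $\mathbb S$ of the $j$th smallest eigenvalue of the restricted Hessian. Then $\nu(p)$ counts the negative $\mu_j(p)$, and $\nu_0(p)$ the nonpositive ones. Each $\mu_j$ is continuous on $C^2(\mathbb S)$, and $\mu_j(p+\varepsilon|\cdot|)=\mu_j(p)+\varepsilon$. Hence the set where no $\mu_j$ vanishes is open and dense. On this set $\nu=\nu_0$, and (iii) follows from (i) and (ii). □

## 2. Application to a nonsmooth extremum problem

The generalized Gordan's theorem of [3] gives one dual condition for each element of a product of index sets, with one factor for each inequality. With the families of [3] this product can be reduced to its diagonal, a sphere of dimension $n-1$. For difference sublinear or Lipschitz definable data, we show that $\lfloor n/2\rfloor$ Lipschitz parameters suffice, whatever the number of inequalities.

Let $I_0$ be a finite set and let $p_i\in\mathbb H$, $i\in I_0$. A *joint representation* over $T$ consists of nonempty compact convex sets $C_i(t)$, $t\in T$, such that $\sigma(\cdot,C_i(t))\ge p_i$ and, for every $x$, a single $t$ satisfies $\sigma(x,C_i(t))=p_i(x)$ for all $i$. Its regularity is that of the maps $t\mapsto\sigma(\cdot,C_i(t))$.

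THEOREM 4. *Let $p_i\in\mathbb H$, $i\in I_0$, be Lipschitz. For every integer $r\ge1$ they have a joint representation of class $C^r$ over $Q^{r(n-1)+1}$. If they are all difference sublinear, or all definable in the same structure, they have a Lipschitz joint representation over $Q^{\lfloor n/2\rfloor}$. For any joint representation the following statements are equivalent:*

*(i) the system $p_i(x)<0$, $i\in I_0$, has no solution;*

*(ii) for each $t$ there are $\lambda_i\ge0$ with $\sum\lambda_i=1$ and $0\in\sum_{i\in I_0}\lambda_iC_i(t)$.*

*Proof.* For the first assertion, let $q_i^z$ be the function (5) associated with $p_i$. Apply Lemma 2(i), in the set $\prod_iM(p_i)$, to the composition of $z\mapsto(q_i^z)_{i\in I_0}$ with a Lipschitz map of $\Delta_d$ onto $\mathbb S$.

For the second assertion, the maps $z$ in (8) can be chosen to be the same for all $i$. If $p_i=g_i-h_i$ with $g_i,h_i$ sublinear, we use $h:=\sum_ih_i$, since each $p_i+h$ is sublinear. In the definable case we apply (P) to the graph of $(p_i)_{i\in I_0}$ over each facet. We then apply Lemma 1 to each $p_i$ with the same $(1/2)$-Hölder surjection $\gamma:Q^{\lfloor n/2\rfloor}\to Q^d$, and use Lemma 2(ii) in $\prod_iM(p_i)$.

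Finally, put $C(t):=\operatorname{conv}\bigcup_iC_i(t)$, a compact convex set. The definition of a joint representation gives
$$\max_ip_i(x)=\min_t\sigma(x,C(t)).$$
Statement (i) says that this function is nonnegative. This holds exactly when $0\in C(t)$ for every $t$, which is (ii). □

Consider now the problem
$$\min\{f_0(x):f_i(x)\le0,\ i=1,\ldots,l\},\tag{11}$$
where all $f_i:\mathbb R^n\to\mathbb R$ are locally Lipschitz. We write $D_-$ and $D_+$ for the lower and upper Dini directional derivatives.

THEOREM 5. *Let $\bar x$ be a local solution of (11), and let $I_0$ consist of $0$ and the indices of the active constraints. Put $p_0:=D_-f_0(\bar x,\cdot)$, and $p_i:=D_+f_i(\bar x,\cdot)$ for $i\in I_0\setminus\{0\}$. For every integer $r\ge1$ these functions have a joint representation of class $C^r$ over $Q^{r(n-1)+1}$ which satisfies condition (ii) of Theorem 4. If all $p_i$ are difference sublinear, or all $f_i$ are semialgebraic, they also have a Lipschitz joint representation over $Q^{\lfloor n/2\rfloor}$ which satisfies that condition.*

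*Proof.* The functions $p_i$ are Lipschitz and positively homogeneous, and they are semialgebraic when the $f_i$ are. Suppose that $p_i(v)<0$ for all $i\in I_0$. Then $\bar x+\tau v$ is feasible for all small $\tau>0$, and $f_0(\bar x+\tau v)<f_0(\bar x)$ along a sequence $\tau\downarrow0$. This contradicts local optimality, so Theorem 4 applies. □

## 3. Conclusion

For Lipschitz positively homogeneous functions on $\mathbb R^n$, we have found the least number of parameters which always suffices for a $C^r$ dual representation by compact sets. We have also found the least dimension, and the least number of Lipschitz parameters, for the three classes of Theorem 2 and for each generic $C^2$ function. Functions which need unbounded sets, as allowed in [3, Theorem 1], are outside our scope. We do not claim that the number in Theorem 2(iii) is optimal, and Theorem 3 leaves a gap when $\nu(p)<\nu_0(p)$.

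Exact families correspond to the upper exhausters of Demyanov and Rubinov [4] in which the infimum is attained. Without attainment a countable family suffices for every Lipschitz $p$, so the question of dimension is specific to the minimum. It does cover all exhausters which are compact in the Hausdorff distance, since these are automatically exact. Gorokhovik and Trafimovich [7] characterize Lipschitz, difference sublinear and piecewise linear functions through saddle representations. Methods for reducing a given exhauster are developed in [8, 13]. To our knowledge, the least dimension of an exact family and its smooth dependence on the index have not been determined before.

The exponent $(n-1)/2$ is familiar from the approximation of convex bodies by polytopes, and our treatment of case (a) is related to Dudley's argument [5]. Such approximations represent a difference sublinear function up to a prescribed error, whereas Lemma 1 produces one family with the same exponent which attains every value. Local convexification by a quadratic form of low rank, used in Theorem 3, is standard in d.c. programming; see [12] for a recent study of the least rank. Finally, the balance between smoothness and number of parameters was studied by Yomdin [16] for maxima of families which are smooth in all variables. The polynomial approximation in Example 1 is in the spirit of his work, although the functions considered here need not be differentiable in $x$.

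## References

1. Badger, M. and Palmer, K. (2026), Space-filling surfaces: sharp Hölder continuous parameterizations from squares to cubes, arXiv:2608.21246.
2. Bates, S.M. (1997), On smooth, nonlinear surjections of Banach spaces, *Israel J. Math.* 100: 209–220.
3. Castellani, M. (2000), A dual representation for proper positively homogeneous functions, *J. Global Optim.* 16: 393–400.
4. Demyanov, V.F. and Rubinov, A.M. (1995), *Constructive Nonsmooth Analysis*, Verlag Peter Lang, Frankfurt a/M.
5. Dudley, R.M. (1974), Metric entropy of some classes of sets with differentiable boundaries, *J. Approx. Theory* 10: 227–236.
6. Glover, B.M., Ishizuka, Y., Jeyakumar, V. and Tuan, H.D. (1996), Complete characterizations of global optimality for problems involving the pointwise minimum of sublinear functions, *SIAM J. Optim.* 6: 362–372.
7. Gorokhovik, V.V. and Trafimovich, M. (2017), Saddle representations of positively homogeneous functions by linear functions, arXiv:1710.06133.
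8. Grzybowski, J., Pallaschke, D. and Urbański, R. (2010), Reduction of finite exhausters, *J. Global Optim.* 46: 589–601.
9. Kaufman, R. (1979), A singular map of a cube onto a square, *J. Differential Geom.* 14: 593–594.
10. Minty, G.J. (1962), Monotone (nonlinear) operators in Hilbert space, *Duke Math. J.* 29: 341–346.
11. Pila, J. and Wilkie, A.J. (2006), The rational points of a definable set, *Duke Math. J.* 133: 591–616.
12. Pirani, F.M. (2026), DC decompositions and cutting-plane approximation: geometry and complexity, arXiv:2609.28319.
13. Roshchina, V. (2008), Reducing exhausters, *J. Optim. Theory Appl.* 136: 261–273.
14. Shchepin, E.V. (2026), On surfaces, that fill the space, arXiv:2610.36766.
15. Whitney, H. (1935), A function not constant on a connected set of critical points, *Duke Math. J.* 1: 514–517.
16. Yomdin, Y. (1983), On functions representable as a supremum of a family of smooth functions, *SIAM J. Math. Anal.* 14: 239–246.
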